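# CONVERSE THEOREMS FOR SECOND-ORDER NECESSARY CONDITIONS: THE DEGENERATE CASE WITH ARBITRARY CORANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Gfrerer's second-order necessary condition for degenerate problems uses all the information contained in the first two derivatives. We consider vector optimization problems with a solid convex constraint and an operator equation whose derivative has complemented kernel and range, possibly of infinite codimension. We impose a condition on the critical cone, which holds automatically for scalar problems with equality constraints only. In separable Hilbert spaces we prove that Gfrerer's condition is best possible: whenever it holds, the point is a strict local minimizer of a problem with the same first and second derivatives at that point. Here we exclude descent directions of one finite-dimensional type, namely those of finite corank $c\ge1$ for which some multiplier Hessian has rank below $2c^2+c$. The proof rests on a theorem about removing the zeros of a mapping between Hilbert spaces by $C^1$-small perturbations. In Banach spaces, with no direction excluded, the condition implies that a Lipschitz perturbation of higher order destroys all continuous feasible descent paths.

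**Key words.** Second-order optimality conditions, degenerate constraints, 2-regularity, infinite corank, removal of zeros.

**AMS subject classifications.** 49K27, 90C48, 90C29, 47J07

**1. Introduction.** We are concerned with the problem

$$(P)\qquad L\text{-minimize } f(x)\quad\text{subject to}\quad g(x)\in K,\quad G(x)=0$$

near a feasible point $\bar x$ at which $G'(\bar x)$ need not be surjective. The mappings $f:X\to U$, $g:X\to W$ and $G:X\to V$ act between real Banach spaces. The closed convex cone $L\ne U$ and the closed convex set $K$ both have nonempty interior.

A second-order necessary condition is *best possible* if, whenever it holds, terms of higher order can be added to the data so that $\bar x$ becomes a local minimizer. No valid test on the first two derivatives can then reject a point which this condition accepts. Gfrerer [11] found such a condition in the non-degenerate case, which for (P) means that $G'(\bar x)$ is surjective.

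Many necessary conditions are available in the degenerate case. One line of work starts from the 2-regularity of Tret'yakov [18] and Avakov [6]. Another bounds the index of the Hessian of the Lagrangian [2], [3]; for later developments see [4], [5], [7]. Gfrerer [12] obtained a pointwise condition for abstract constraints in Banach spaces, with no restriction on the corank.

Much less is known in the converse direction. Arutyunov [3] treated 2-normal constraints with values in a finite-dimensional space, allowing small changes of the second derivatives. The converse in [12, Theorem 5.2] keeps these derivatives fixed, but requires a finite-dimensional image space and a suitable pointed cone of multipliers. In finite dimensions some hypothesis is unavoidable, since singular solutions may survive all perturbations for topological reasons; see [1], [10] and Example 6.2. We know of no converse for infinite corank.

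We show that in separable Hilbert spaces the obstruction to a converse is finite-dimensional. By Theorem 3.2, a $C^1$-small perturbation removes all zeros of a $C^2$ mapping outside the closure of two classes: the regular zeros, and the *exceptional* zeros, which have finite corank and a multiplier Hessian of small finite rank. From this we deduce that the condition of [12] is best possible when no descent direction is exceptional (Theorem 4.3). If exceptional directions are present, or the spaces are only Banach spaces, the condition still excludes everything that can be excluded by variations along continuous curves (Theorem 5.1).

Theorems 4.3 and 5.1 require that the kernel and range of $G'(\bar x)$ be complemented. They also require a condition on the critical cone, which is void for scalar problems with equality constraints only.

From now on $\bar x=0$. We put

$$k:=(f-f(0),g),\quad M:=(-L)\times K,\quad h:=(k,G),\quad C:=M\times\{0\},$$

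and give $Y:=U\times W\times V$ the maximum norm.

DEFINITION 1.1. *The origin is a* local weak minimizer *if no feasible $x$ near $0$ satisfies $f(x)-f(0)\in-\operatorname{int}L$. It is a* strict local minimizer *if $h(x)\notin C$ for all small $x\neq0$. A* competing path *is a nonconstant continuous mapping $\gamma:[0,1]\to X$ with $\gamma(0)=0$ and $h(\gamma(s))\in C$ for all $s$.*

DEFINITION 1.2. *A mapping defined near $0$ is* flat *if it vanishes at $0$ and its Lipschitz constant on the ball of radius $t$ is $o(t)$. A* flat perturbation *of (P) replaces $h$ by $h+\delta h$ with $\delta h$ flat.*

A $C^1$ mapping is flat exactly when it is twice Fréchet differentiable at $0$ and its value and first two derivatives vanish there. The following assumption is in force throughout.

ASSUMPTION 1. *$h$ is continuously differentiable near $0$ and twice Fréchet differentiable at $0$.*

The closed unit ball is denoted by $\mathcal B$, the support function of $C$ by $\sigma_C$ and the tangent cone of $M$ at $y$ by $T_M(y)$. For a $C^1$ mapping we write $|r|_1(x):=\|r(x)\|+\|r'(x)\|$. A *gauge* is a positive continuous function. The *index* $\operatorname{ind}H$ of a quadratic form is the supremum of the dimensions of subspaces on which it is negative definite, and its *rank* is $\operatorname{ind}H+\operatorname{ind}(-H)$. A zero of a mapping is *regular* if the derivative there is surjective.

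**2. Preliminaries.** We first recall the necessary condition under discussion. Let

$$\hat d_C(y,A,\kappa):=\sup_{\|y^*\|=1}\{\langle y^*,y\rangle-\sigma_C(y^*)-\kappa\|A^*y^*\|\}.$$

We say that *condition (N)* holds if, for all sequences $0\ne x_n\to0$ and $\tau_n\to0_+$ with

$$\limsup_{n\to\infty}\|x_n\|^{-2}\,\hat d_C\big(h(x_n),h'(0),\tau_n\|x_n\|\big)\le0,\tag{2.1}$$

and for all $T>0$, one has

$$\liminf_{n\to\infty}\|x_n\|^{-2}\,\hat d_C\big(h(x_n),h'(x_n),T\|x_n\|\big)\ge0.\tag{2.2}$$

THEOREM 2.1 ([12, Theorem 3.1 and Lemma 3.2]). *If $0$ is a local weak minimizer after some flat perturbation, then $h$ satisfies (N).*

Here the cited theorem is applied to $h+\delta h$ with the operators $A_n=h'(x_n)$. Its smoothness hypotheses are Lipschitz estimates which remain valid when a flat term is added. Such a term changes the values of $\hat d_C$ by $o(\|x_n\|^2)$.

THEOREM 2.2 ([2, Lemma 20.8]). *Let $q:\mathbb R^n\to\mathbb R^c$ be a quadratic mapping with $\operatorname{ind}\langle\lambda,q\rangle\ge c$ for all $\lambda\ne0$. Then $q$ has a regular zero.*

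For the rest of this section and in §3, $X$ and $V$ are separable Hilbert spaces and $\Omega\subset X$ is open. Every open cover of $\Omega$ admits a countable, locally finite $C^1$ partition of unity.

LEMMA 2.3. *For each gauge $\varepsilon$ on $\Omega$ there is a positive function $\delta\in C^1(\Omega)$ with $|\delta|_1<\varepsilon$.*

*Proof.* Cover $\Omega$ by open balls $B_j\subset\Omega$, $j\geq1$, on which $\varepsilon\ge\varepsilon_j$ for some $\varepsilon_j\in(0,1]$. Take $b_j\in C^1(X)$ positive on $B_j$ and zero elsewhere, with $|b_j|_1\le1$. Then $\delta:=\sum_j2^{-j-1}\varepsilon_jb_j$ is as required. □

Since $|\delta\varphi|_1\le|\delta|_1|\varphi|_1$, any $C^1$ mapping $\varphi$ can be brought below a given gauge by a positive scalar factor. Moreover, if $|r|_1(x)\le d(x,X\setminus\Omega)^2$ on $\Omega$, then the extension of $r$ by zero is $C^1$ on $X$, and its derivative vanishes off $\Omega$.

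The *corank* of $A\in L(X,V)$ is the algebraic codimension of $\operatorname{Im}A$. Operators of finite corank have closed range and form an open set. We put

$$s_e(A):=\inf\{\|A^*|_E\|:\ E\subset V\text{ is an infinite-dimensional subspace}\}.$$

For $\dim V=\infty$ this function is Lipschitz continuous with constant 1. Two further facts will be used.

* If $s_e(A)<s$, the spectral subspace of $AA^*$ for $[0,s^2]$ is infinite-dimensional. Otherwise its orthogonal complement, on which $\|A^*v\|\ge s\|v\|$, would meet every infinite-dimensional subspace nontrivially.
* If $A$ has infinite corank, then $s_e(A)=0$. Indeed, for each $s>0$ that orthogonal complement lies in $\operatorname{Im}A$.

**3. A general removal theorem.** Let $F\in C^2(\Omega,V)$ and $F(z)=0$. By the corank of $z$ we mean that of $F'(z)$. With each multiplier $\lambda\in\operatorname{Ker}F'(z)^*$ we associate the quadratic form

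$$H_{z,\lambda}(\xi):=\langle\lambda,F''(z)(\xi,\xi)\rangle,\qquad\xi\in\operatorname{Ker}F'(z).$$

DEFINITION 3.1. *The zero $z$ is* exceptional *if its corank $c$ satisfies $1\le c<\infty$ and $\operatorname{rank}H_{z,\lambda}<2c^2+c$ for some nonzero $\lambda\in\operatorname{Ker}F'(z)^*$.*

THEOREM 3.2. *Let $X,V$ be separable Hilbert spaces and $F\in C^2(\Omega,V)$. Let $Z_0$ be the closure in $\Omega$ of the set of regular and exceptional zeros of $F$. For every gauge $\varepsilon$ on $\Omega$ there is $r\in C^1(X,V)$ such that $|r|_1\le\varepsilon$ on $\Omega$, $|r|_1=0$ outside $\Omega\setminus Z_0$, and*

$$\{x\in\Omega:\ F(x)+r(x)=0\}=Z_0.$$

The zeros need not be isolated, and no compactness is assumed. For the removal of isolated zeros in finite dimensions see [15], [9].

We treat infinite and finite corank separately. The first case does not involve second derivatives and has a quantitative form. The patching of orthogonal vectors in Step 2 below is modelled on the familiar contractibility arguments in Hilbert space, cf. [13].

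PROPOSITION 3.3. *Let $F\in C^1(\Omega,V)$, let $\Sigma\subset\Omega$ be relatively closed and let $\varepsilon$ be a $C^1$ gauge. Suppose that $s_e(F'(x))<\varepsilon(x)$ on $Z:=\Sigma\cap F^{-1}(0)$. Then there is $r\in C^1(\Omega,V)$ with $|r|_1\le40\varepsilon$ such that $F+r$ has no zero in $\Sigma$.*

*Proof.* We may assume $Z\ne\emptyset$, so that $\dim V=\infty$.

*Step 1: cancelling the component of $F$ in the approximate cokernel.* A partition of unity gives $A\in C^1(\Omega,L(X,V))$ with $\|A-F'\|<\varepsilon$. Put $S:=AA^*/(4\varepsilon^2)$. On the open neighborhood $O:=\{s_e(A)<2\varepsilon\}$ of $Z$, the spectral subspace $E(x)$ of $S(x)$ for $[0,1]$ is infinite-dimensional.

Choose $p,p_0\in C_c^\infty(\mathbb R)$ with values in $[0,1]$ such that $p_0=1$ on $[0,1]$, $p=1$ on the support of $p_0$, and $p=0$ on $[4,\infty)$. Set

$$P(x):=p(S(x)),\qquad R(x):=p_0(S(x)).$$

These self-adjoint contractions are $C^1$ functions of $x$. To see this, write $p(S)=\int\hat p(\tau)e^{i\tau S}\,d\tau$ on the complexification. On self-adjoint operators, the first two derivatives of $S\mapsto e^{i\tau S}$ are bounded by $|\tau|$ and $\tau^2$.

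We have $PR=R$, and $R(x)$ is the identity on $E(x)$. Further, $\|PA\|^2=4\varepsilon^2\|PSP\|\le16\varepsilon^2$, so $\|PF'\|\le5\varepsilon$. The $C^1$ mapping $\Phi:=PF$ has derivative $PF'$ on $Z$. After shrinking $O$ we may therefore assume $\|\Phi'\|\le6\varepsilon$ on $O$.

Let $\theta:\Omega\to[0,1]$ be a $C^1$ function which equals 1 near $Z$ and has its support in $O$. By Lemma 2.3 choose a positive $C^1$ function $\delta$ with $\delta(1+\|\theta'\|)\le\varepsilon$ and $\|\delta'\|\le\varepsilon$. Let $\beta:\mathbb R\to[0,1]$ be smooth, with $\beta=1$ on $(-\infty,1]$, $\beta=0$ on $[3,\infty)$ and $|\beta'|\le1$. Then

$$\chi:=\theta\,\beta(\|\Phi\|/\delta)$$

is $C^1$ and equals 1 on an open set $O_1$ with $Z\subset O_1\subset O$. On its support we have $\|\Phi\|\le3\delta\le3\varepsilon$ and

$$\|\chi'\|\,\|\Phi\|\le3\delta\Big(\|\theta'\|+\frac{6\varepsilon+3\varepsilon}{\delta}\Big)\le30\varepsilon.$$

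Hence

$$|\chi\Phi|_1\le39\varepsilon.\tag{3.1}$$

*Step 2: a field of directions.* We construct $\lambda\in C^1(O,V)$ with

$$P\lambda=\lambda\ne0\ \text{ on }O,\qquad\lambda(x)\notin\mathbb RF(x)\ \text{ for }x\in(\Sigma\cap O)\setminus O_1.\tag{3.2}$$

Put $O_2:=O_1\cup(O\setminus\Sigma)$, and write $e:=F/\|F\|$ where $F\ne0$. Note that $F\ne0$ on $O\setminus O_2$. We can thus cover $O$ by open sets $W_j\subset O$, $j\ge1$, with points $x_j\in W_j$, such that:

* $\|R(x)-R(x_j)\|<1/8$ on $W_j$;
* either $W_j\subset O_2$, or $F\ne0$ and $\|e(x)-e(x_j)\|<1/2$ on $W_j$.

Let $(\theta_j)$ be a subordinate partition of unity. Choose successively unit vectors $v_j\in E(x_j)$ orthogonal to the finitely many vectors

$$v_l,\quad R(x_i)v_l,\quad F(x_i)\qquad(l<j,\ i\le j).$$

Put $v:=\sum_j\theta_jv_j$ and $\lambda:=Rv$. Then $P\lambda=\lambda$.

Fix $x\in O$, let $J:=\{j:\theta_j(x)>0\}$, and let $i:=\min J$. For $j\in J$ we have $\|R(x_i)-R(x_j)\|<1/4$, so $\langle R(x_i)v_j,v_j\rangle\ge3/4$. For distinct $l,j\in J$ the term $\langle R(x_i)v_l,v_j\rangle$ vanishes. Consequently

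$$\langle\lambda(x),v(x)\rangle\ge\Big(\frac34-\frac18\Big)\|v(x)\|^2=\frac58\|v(x)\|^2>0.\tag{3.3}$$

If $x\notin O_2$, then $W_i$ is of the second kind. Since $v(x)\perp F(x_i)$, we get $|\langle e(x),v(x)\rangle|\le\|v(x)\|/2$. As $\|\lambda(x)\|\le\|v(x)\|$, the inclusion $\lambda(x)\in\mathbb Re(x)$ would contradict (3.3). This proves (3.2).

*Step 3: the perturbation.* Extend $\theta\lambda$ by zero to $\Omega$, and choose a positive $C^1$ function $\delta_1$ with $|\delta_1\theta\lambda|_1\le\varepsilon$. By (3.1), the mapping $r:=-\chi\Phi+\delta_1\theta\lambda$ satisfies $|r|_1\le40\varepsilon$. Suppose that at some $x\in\Sigma$

$$F+r=(I-\chi P)F+\delta_1\theta\lambda=0.$$

If $\theta(x)=0$, then $F(x)=0$, which is impossible because $\theta=1$ on $Z$. So $\theta(x)>0$. If $\chi(x)=1$, the scalar product with $\lambda=P\lambda$ gives $\lambda(x)=0$. If $\chi(x)<1$, then $x\notin O_1$, and $I-\chi P$ is invertible with eigenvector $\lambda$. Hence $F(x)$ is a nonzero multiple of $\lambda(x)$. Both cases contradict (3.2). □

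For finite corank we use the multipliers of small index. The idea that they generate a pointed cone underlies Arutyunov's 2-normality [3]. Here it is applied at each zero separately, and the local choices are glued together although the corank varies.

PROPOSITION 3.4. *Let $F\in C^2(\Omega,V)$. Suppose that every zero of $F$ has finite corank and that none is regular or exceptional. Then for every gauge $\varepsilon$ there is $r\in C^1(\Omega,V)$ with $|r|_1\le\varepsilon$ such that $F+r$ has no zero.*

*Proof.* For a zero $z$ of corank $c$ consider the compact set

$$\Lambda(z):=\{\lambda\in\operatorname{Ker}F'(z)^*:\ \|\lambda\|=1,\ \operatorname{ind}H_{z,\lambda}\le2c-1\}.$$

When $z$ is fixed, we write $N:=\operatorname{Ker}F'(z)$, $V_0:=\operatorname{Im}F'(z)$ and $V_1:=V_0^\perp$. The orthogonal projections onto $V_0$ and $V_1$ are $\pi_0$ and $\pi_1$.

*Step 1: $0\notin\operatorname{conv}\Lambda(z)$.* Otherwise, by Carathéodory's theorem, there is $\lambda\in\Lambda(z)$ such that $-\lambda$ is a positive combination of at most $c$ elements of $\Lambda(z)$. The index is subadditive. Hence $\operatorname{rank}H_{z,\lambda}\le(c+1)(2c-1)<2c^2+c$, and $z$ is exceptional.

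*Step 2: $\Lambda$ is upper semicontinuous.* Let zeros $z_n$ tend to $z$, and let $\lambda_n\in\Lambda(z_n)$. Then $F'(z)^*\lambda_n\to0$, so $\pi_0\lambda_n\to0$. Along a subsequence, $\lambda_n$ converges to a unit vector $\lambda\in V_1$.

For large $n$ the operator $\pi_0F'(z_n)$ maps onto $V_0$. The orthogonal projections onto its kernel $N_n$ converge in norm to the projection onto $N$. The corank of $z_n$ equals that of $\pi_1F'(z_n):N_n\to V_1$, and we may assume that it is a constant $c'\le c$. Thus $\operatorname{Ker}F'(z_n)$ has codimension $c-c'$ in $N_n$.

Suppose $H_{z,\lambda}$ is negative definite on an $m$-dimensional subspace. For large $n$, the form $\langle\lambda_n,F''(z_n)(\cdot,\cdot)\rangle$ is negative definite on the projection of this subspace into $N_n$. Therefore $m-(c-c')\le2c'-1$, so $m\le2c-1$. This shows $\lambda\in\Lambda(z)$.

By Step 1, some vector has positive scalar product with every element of $\Lambda(z)$. By Step 2, the same vector serves for all zeros near $z$. A partition of unity now gives $y\in C^1(\Omega,V)$ with

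$$\langle\lambda,y(z)\rangle>0\quad\text{whenever }F(z)=0,\ \lambda\in\Lambda(z).\tag{3.4}$$

*Step 3: there are no sequences $x_n\to z\in\Omega$ and $s_n\to0_+$ with $F(x_n)=-s_ny(x_n)$.* Assume the contrary. Then $F(z)=0$, and we shall find regular zeros near $z$.

Use $a=\pi_0F(x)\in V_0$ and the orthogonal projection $\xi$ of $x-z$ onto $N$ as local $C^2$ coordinates. In these coordinates $F=a+\varphi(a,\xi)$, where $\varphi$ has values in $V_1$ and $\varphi'(0,0)=0$. Put $\varphi_0:=\varphi(0,\cdot)$. Regular zeros of $\varphi_0$ give regular zeros of $F$, and

$$q(\xi):=\tfrac12\varphi_0''(0)(\xi,\xi)=\tfrac12\pi_1F''(z)(\xi,\xi).$$

The coordinates $(a_n,\xi_n)$ of $x_n$ satisfy $a_n=O(s_n)$. With $b:=\pi_1y(z)$ it follows that

$$\varphi_0(\xi_n)/s_n\to-b.\tag{3.5}$$

By (3.4), every unit vector $\lambda\in V_1$ with $\langle\lambda,b\rangle\le0$ satisfies $\operatorname{ind}\langle\lambda,q\rangle\ge2c$. These vectors form a nonempty compact set, so the same bound holds on a single finite-dimensional subspace $E_0\subset N$. Choose subspaces $E_n\subset E_0\cap\operatorname{Ker}\varphi_0'(\xi_n)$ of codimension $c$ in $E_0$. Along a subsequence they converge to a subspace $E$, and there are linear isometries $J_n:E\to E_n$ tending to the identity.

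Theorem 2.2 applies to the quadratic mapping

$$E\times\mathbb R^c\ni(v,u)\mapsto q(v)-\|u\|^2b.$$

Indeed, its scalar product with $\lambda\neq0$ is negative definite on $\{0\}\times\mathbb R^c$ if $\langle\lambda,b\rangle>0$. Otherwise it has index at least $2c-c=c$ on $E\times\{0\}$.

Let $(v,u)$ be a regular zero. Since $q'(v)v=2\|u\|^2b$, the derivative with respect to $u$ has its range in $q'(v)E$. Hence $q'(v)E=V_1$. After a small change of $v$ if $u=0$, and a rescaling, we obtain $v\in E$ with $q(v)=b$ and $q'(v)E=V_1$.

By (3.5) and the choice of $E_n$, the mappings

$$E\ni w\mapsto s_n^{-1}\varphi_0(\xi_n+\sqrt{s_n}\,J_nw)$$

converge to $q-b$ in $C^1$ on bounded sets. For large $n$ they have regular zeros near $v$. Thus $F$ has regular zeros, contrary to the hypothesis.

*Step 4: the perturbation.* By Step 3, each point $(x,0)$ with $x\in\Omega$ has positive distance from the set $\{(x',s):s>0,\ F(x')+sy(x')=0\}$. By Lemma 2.3 choose a positive $C^1$ function $\delta$ smaller than this distance, with $|\delta y|_1\le\varepsilon$. Then $r:=\delta y$ is as required. □

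*Proof of Theorem 3.2.* Let $\Omega_0:=\Omega\setminus Z_0$, and let $\Omega_1$ be the open subset of $\Omega_0$ on which $F'$ has finite corank. Apply Proposition 3.4 on $\Omega_1$ with the gauge $\min\{\varepsilon/2,d(\cdot,X\setminus\Omega_1)^2\}$, and extend the resulting mapping $r_1$ by zero.

Every zero of $F+r_1$ in $\Omega_0$ lies outside $\Omega_1$. There $(F+r_1)'=F'$ has infinite corank. We may therefore apply Proposition 3.3 to $F+r_1$ on $\Omega_0$, with $\Sigma=\Omega_0$ and a $C^1$ gauge below $\frac1{40}\min\{\varepsilon/2,d(\cdot,X\setminus\Omega_0)^2\}$. Extend the resulting mapping $r_2$ by zero and put $r:=r_1+r_2$. □

We draw two consequences for (P) which need no assumption on $G'(0)$ or on the critical cone. The necessary conditions of [11], [12] go back to Robinson's observation [14] that nearby regular points rule out optimality. The first corollary is a converse to this observation, with perturbations of arbitrarily high order.

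COROLLARY 3.5. *Let $X,V$ be separable Hilbert spaces and let $G$ be $C^2$ near $0$. Suppose that no $x$ near $0$ with $k(x)\in\operatorname{int}M$ is a regular or exceptional zero of $G$. Then for every gauge $\varepsilon$ on $X\setminus\{0\}$ there is a flat $C^1$ perturbation with $|\delta h|_1\le\varepsilon$ which makes $0$ a strict local minimizer.*

*Proof.* We may assume $\varepsilon(x)\le\|x\|^2$. Theorem 3.2 gives $\delta G$ with $|\delta G|_1\le\varepsilon/2$ such that $G+\delta G$ has no zero near $0$ in the open set $k^{-1}(\operatorname{int}M)$. This set does not contain $0$.

Fix $e\in\operatorname{int}M$. Put $\delta k:=\mu\,(k-e)$ off the origin and $\delta k(0):=0$, where $\mu$ is a positive $C^1$ function with $|\delta k|_1\le\varepsilon/2$. If $x\ne0$ and $(k+\delta k)(x)\in M$, then $k=(k+\delta k+\mu e)/(1+\mu)$ lies in $\operatorname{int}M$ at $x$. Hence $(G+\delta G)(x)\ne0$. □

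The second corollary shows that no second-order test can reject a point unless some finite codimensionality is present near it.

COROLLARY 3.6. *Let $X,V$ be separable Hilbert spaces. If $s_e(G'(x))=o(\|x\|)$ as $0\neq x\to0$ with $h(x)\in C$, then a flat $C^1$ perturbation of $G$ alone makes $0$ a strict local minimizer.*

*Proof.* Apply Proposition 3.3 on a small punctured ball, with $\Sigma=k^{-1}(M)$ and a $C^1$ gauge $\varepsilon(x)=o(\|x\|)$ which exceeds $s_e(G'(x))$ on $h^{-1}(C)$. Put $r(0):=0$. □

**4. The converse of the second-order necessary condition.** Until Theorem 4.3 the spaces are again Banach spaces. We write $A:=G'(0)$ and $B:=G''(0)$.

ASSUMPTION 2. *$N:=\operatorname{Ker}A$ and $V_0:=\operatorname{Im}A$ are closed and have closed complements $N^c$ and $V_1$.*

In Hilbert spaces this only says that $A$ has closed range.

ASSUMPTION 3. *There is a product decomposition of $U\times W$, in which either factor may be trivial, with $k=(k_1,k_2)$ and $M=M_1\times M_2$, such that*

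$$k_1'(0)d\in\operatorname{int}T_1\ \text{ for some }d\in N,\qquad k_2'(0)=0\ \text{ on }N.$$

*Here $T_i:=T_{M_i}(k_i(0))$.*

Under Assumption 2, a separation argument shows that Assumption 3 holds with $k=k_1$ whenever all Fritz John multipliers have vanishing components for $f$ and $g$. Its meaning for finitely many inequalities is given in §6.

Let $\pi_0,\pi_1$ be the projections belonging to $V=V_0\oplus V_1$, and let $A^{-1}:V_0\to N^c$ invert $A|_{N^c}$. We define the quadratic mappings

$$w(x):=-\tfrac12A^{-1}\pi_0B(x,x),\qquad q(x):=k_2'(0)w(x)+\tfrac12k_2''(0)(x,x)$$

on $X$, and

$$Q:N\to V_1,\qquad Q(z):=\tfrac12\pi_1B(z,z).$$

Further, let

$$\mathcal D:=\{z\in N\setminus\{0\}:\ k_1'(0)z\in\operatorname{int}T_1,\ q(z)\in\operatorname{int}T_2\}.$$

This is an open cone in $N$. The zeros of $Q$ in $\mathcal D$ are called *descent directions*; they do not depend on the choice of complements. A descent direction is *regular* or *exceptional* if it is so as a zero of $Q$. Regularity is the usual 2-regularity of $G$ in that direction.

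The existence of the curve in the next lemma is essentially the theorem of Tret'yakov and Avakov [18], [6]. We include a proof because our perturbations are only Lipschitz continuous.

LEMMA 4.1. *Let Assumptions 2 and 3 hold and let $z$ be a regular descent direction. Then (N) fails. Moreover, after any flat perturbation there is a continuous curve $x(t)=tz+o(t)$ with $G(x(t))=0$ and $k(x(t))\in\operatorname{int}M$ for small $t>0$.*

*Proof.* For $u=(\zeta,\eta)\in N\times N^c$ put

$$x_t(u):=t(z+\zeta)+t^2(w(z)+\eta),\qquad Ju:=A\eta+B(z,\zeta).$$

Since $z$ is regular, $J$ maps onto $V$. As $t\to0_+$,

$$\begin{aligned}
t^{-2}G(x_t(u))&\to Ju+\tfrac12B(\zeta,\zeta),\\
t^{-1}\big(k_1(x_t(u))-k_1(0)\big)&\to k_1'(0)(z+\zeta),\\
t^{-2}\big(k_2(x_t(u))-k_2(0)\big)&\to k_2'(0)(w(z)+\eta)+\tfrac12k_2''(0)(z+\zeta,z+\zeta).
\end{aligned}$$

The differences and their Lipschitz constants in $u$ tend to zero uniformly on bounded sets. This remains true after a flat perturbation.

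At $u=0$ the last two limits lie in $\operatorname{int}T_i=\bigcup_{s>0}s(\operatorname{int}M_i-k_i(0))$. Hence there is $\rho>0$, which we take small, such that for small $t$

$$k(x_t(u))+\rho t^2\mathcal B\subset M\qquad(\|u\|\le\rho).\tag{4.1}$$

The same holds with $k$ replaced by its linearization at $x_t:=x_t(0)$.

Now $G(x_t)=o(t^2)$, so (2.1) holds along $x_t$. Since $J$ is surjective, the points $G(x_t)+G'(x_t)(x_t(u)-x_t)$ with $\|u\|\le\rho$ cover a ball $\rho't^2\mathcal B$, where $0<\rho'\le\rho$. Together with the linearized form of (4.1), this gives

$$\rho't^2\mathcal B\subset h(x_t)+\|x_t\|h'(x_t)\mathcal B-C.$$

Thus $\hat d_C(h(x_t),h'(x_t),\|x_t\|)\le-\rho't^2$, and (2.2) fails.

For the second assertion let $\Phi_t(u):=t^{-2}(G+\delta G)(x_t(u))$. By the Bartle–Graves theorem [8], $J$ has a continuous right inverse $S$ with $\|S(v)\|\le\beta\|v\|$ for some $\beta>0$. For small $\rho$ and $t$, the mapping $\Phi_t-J$ has Lipschitz constant at most $1/(2\beta)$ on $\rho\mathcal B$. The iteration

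$$u_0:=0,\qquad u_{j+1}:=u_j-S(\Phi_t(u_j))$$

then at least halves $\|\Phi_t(u_j)\|$ in each step. It converges, uniformly in $t$, to a continuous solution of $\Phi_t(u(t))=0$ with $\|u(t)\|\le2\beta\|\Phi_t(0)\|\to0$. Take $x(t):=x_t(u(t))$ and use (4.1). □

The next lemma transfers perturbations of $Q$ to the original problem.

LEMMA 4.2. *Let Assumptions 2 and 3 hold and let $r:N\to V_1$ be flat. There are a flat perturbation $\delta h$ and a continuous mapping $z:X\to N$ with $z(0)=0$ such that every small $x\neq0$ with $(h+\delta h)(x)\in C$ satisfies*

$$z(x)=x+O(\|x\|^2),\qquad z(x)\in\mathcal D,\qquad(Q+r)(z(x))=0.$$

*If $X$ is a Hilbert space and $r$ is $C^1$, then $\delta h$ is $C^1$.*

*Proof.* Write $x=\xi+\eta$ with $\xi\in N$ and $\eta\in N^c$. Put

$$\hat\eta:=\eta-w(x),\qquad z(x):=\xi+\kappa\|\xi\|^2d,$$

where $\kappa>0$ is chosen below. Fix $e\in\operatorname{int}T_2$. We leave $k_1$ unchanged and replace $G$ and $k_2$ by

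$$\begin{aligned}
\tilde G(x)&:=A\hat\eta+\pi_1B(\xi+\tfrac12\eta,\hat\eta)+(Q+r)(z(x)),\\
\tilde k_2(x)&:=k_2(0)+k_2'(0)x+\tfrac12k_2''(0)(x,x)-\|x\|^{5/2}e.
\end{aligned}$$

We have $A\hat\eta=Ax+\frac12\pi_0B(x,x)$ and $\pi_1B(\xi+\frac12\eta,\eta)+Q(\xi)=\frac12\pi_1B(x,x)$. So $\tilde G$ differs from the second-order Taylor polynomial of $G$ by a flat mapping. By Assumption 1 the whole perturbation is flat. It is $C^1$ under the additional hypotheses.

Let $x\ne0$ be small and $(h+\delta h)(x)\in C$. The $V_0$-component of $\tilde G(x)=0$ gives $\hat\eta=0$. The $V_1$-component then gives $(Q+r)(z(x))=0$. In particular $\eta=w(x)=O(\|x\|^2)$, so $z(x)=x+O(\|x\|^2)\ne0$.

Next, $k_1(x)-k_1(0)$ belongs to $T_1$ and equals $k_1'(0)\xi+O(\|\xi\|^2)$, with a constant independent of $\kappa$. For $\kappa$ large enough we obtain

$$k_1'(0)z(x)\in T_1+\|\xi\|^2\big(\kappa k_1'(0)d+O(1)\big)\subset\operatorname{int}T_1.$$

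Finally, $k_2'(0)x=k_2'(0)w(x)$, so $q(x)-\|x\|^{5/2}e\in T_2$. Since $q(z(x))=q(x)+O(\|x\|^3)$, it follows that $q(z(x))\in\operatorname{int}T_2$. □

We come to the main result.

THEOREM 4.3. *Let $X$ and $V$ be separable Hilbert spaces, let Assumptions 1–3 hold, and suppose that no descent direction is exceptional. Then the following statements are equivalent.*

1. *Some flat perturbation makes $0$ a local weak minimizer.*
2. *Condition (N) holds.*
3. *No descent direction is regular.*
4. *There is a $C^1$ mapping $\delta h$, twice Fréchet differentiable at $0$ with $\delta h(0)=0$, $\delta h'(0)=0$ and $\delta h''(0)=0$, such that $0$ is a strict local minimizer for the data $h+\delta h$.*

*Proof.* The implication 1⇒2 is Theorem 2.1, 2⇒3 is Lemma 4.1, and 4⇒1 is clear.

Assume 3. Apply Theorem 3.2 to $Q$ on the open subset $\mathcal D$ of $N$, with the gauge $\|z\|^2$. The set $Z_0$ is empty. We obtain $r\in C^1(N,V_1)$ with $|r|_1(z)\le\|z\|^2$ such that $Q+r$ has no zero in $\mathcal D$. This $r$ is flat, and Lemma 4.2 yields 4. □

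Under these hypotheses, therefore, (N) implies every condition on $h(0)$, $h'(0)$ and $h''(0)$ which is necessary for all problems satisfying Assumption 1. We do not claim that $\delta h$ can be chosen of class $C^2$ in a neighborhood of $0$.

Remark: The two lemmas remain valid when $k$ is omitted, with $\mathcal D=N\setminus\{0\}$. This gives a converse to the theorem of Tret'yakov and Avakov. Let the spaces be separable Hilbert spaces, let $A$ have closed range, and suppose that no nonzero zero of $Q$ is exceptional. By Theorem 3.2 and Lemma 4.2, after some flat $C^1$ perturbation the contingent cone of $G^{-1}(0)$ at $0$ contains only $0$ and limits of regular zeros of $Q$. By Lemma 4.1, it contains all of these after every flat perturbation.

**5. Feasible paths in Banach spaces.** Exceptional directions can force the existence of better feasible points. We now show that they cannot force the existence of a path of such points. Toland [17] gave examples of bifurcating continua whose path components are single points. The construction below produces a loss of paths for any prescribed derivatives without a regular descent direction.

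THEOREM 5.1. *Let the spaces be arbitrary Banach spaces and let Assumptions 1–3 hold. There is a flat perturbation which admits no competing path if and only if no descent direction is regular. In particular, such a perturbation exists whenever (N) holds.*

*Proof.* In view of Lemma 4.1, we assume that no descent direction is regular and construct the perturbation.

*Step 1: a planar obstacle.* Let $\sigma:\mathbb R\setminus\{\frac32\}\to[-1,1]$ be continuous, equal to $\sin(1/(\tau-\frac32))$ near $\frac32$, and zero outside $[\frac54,\frac74]$. The closure $\Gamma$ of its graph contains no path from $\tau=1$ to $\tau=2$.

Let $\Delta(\tau,u)$ be the distance to $\Gamma$, counted positive above $\Gamma$ and negative below. Let $\chi:\mathbb R^2\to[0,1]$ be Lipschitz continuous, equal to 1 on $[\frac54,\frac74]\times[-1,1]$, with compact support in $(1,2)\times\mathbb R$. Put $\phi:=\chi\cdot(\Delta-u)$. Outside the rectangle, $\Delta$ and $u$ have the same sign. Therefore

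$$u+\phi(\tau,u)=0\iff(\tau,u)\in\Gamma.\tag{5.1}$$

Let $\ell$ bound both $|\phi|$ and the Lipschitz constant of $\phi$.

*Step 2: obstacles accumulating at the unit sphere.* Fix $\varepsilon>0$, and choose $\rho>0$ with $\rho\|Q''\|\le\varepsilon$. Let $Z$ be the set of descent directions of norm 1. For $p\in Z$ the operator $Q'(p)$ is not surjective. So there are $v_p^*\in V_1^*$ and $v_p\in V_1$ with

$$\|v_p^*\|=1,\quad\|Q'(p)^*v_p^*\|\le\varepsilon,\quad\langle v_p^*,v_p\rangle=1,\quad\|v_p\|\le2.$$

The function $u_p:=\langle v_p^*,Q\rangle$ has Lipschitz constant at most $2\varepsilon$ on $p+\rho\mathcal B$.

Following Stone [16], we well-order $Z$ and put, for $j\ge1$,

$$E_{p,j}:=\{z\in N:\ \|z-p\|\le\rho-2^{-j},\ \ \|z-p'\|\ge\rho\text{ for all }p'<p\}.$$

These sets cover $Z$. For fixed $j$ they have mutual distances at least $2^{-j}$. Let

$$\theta_{p,j}(z):=\min\big\{1,\max\{0,\,2-2^{j+3}d(z,E_{p,j})\}\big\},$$

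with $\theta_{p,j}=0$ if $E_{p,j}$ is empty.

Choose a sequence $j(m)$, $m\ge1$, which takes every positive integer value infinitely often. Choose $a_m>0$ with $a_m(2^{j(m)+3}+2^m)\le\varepsilon$. With $\tau_m(z):=2^m(\|z\|-1)$, define

$$r_{p,m}(z):=a_m\,\theta_{p,j(m)}(z)\,\phi\big(\tau_m(z),u_p(z)/a_m\big)\,v_p.$$

This mapping is supported in the interior of $p+\rho\mathcal B$ and has Lipschitz constant at most $6\ell\varepsilon$. It vanishes unless $1+2^{-m}<\|z\|<1+2^{1-m}$. At each point, therefore, at most one of the mappings $r_{p,m}$ is nonzero. Their sum $r_\varepsilon$ has Lipschitz constant at most $12\ell\varepsilon$ and vanishes unless $1<\|z\|<2$.

*Step 3: no path in $\mathcal D\cap(Q+r_\varepsilon)^{-1}(0)$ joins $\|z\|=1$ to $\|z\|=2$.* Suppose $\gamma$ is such a path, and let $s_0$ be the last time at which $\|\gamma\|=1$. Then $\gamma(s_0)\in Z$, so $\gamma(s_0)\in E_{p,j}$ for some $p$ and $j$. By continuity, $\theta_{p,j}(\gamma(s))=1$ on an interval $[s_0,s_1]$ with $s_1>s_0$.

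Choose $m$ with $j(m)=j$ and $1+2^{1-m}<\|\gamma(s_1)\|$. On some subinterval, $\tau_m(\gamma(s))$ runs from 1 to 2 within $[1,2]$. There $r_\varepsilon=r_{p,m}$ along $\gamma$. Apply $v_p^*$ to the equation $Q+r_\varepsilon=0$. By (5.1), $(\tau_m(\gamma),u_p(\gamma)/a_m)$ is a path in $\Gamma$ from $\tau=1$ to $\tau=2$. This is impossible.

*Step 4: all scales.* Put

$$r(z):=\sum_{n\ge1}4^{-n}r_{1/n}(2^nz).$$

The $n$-th term vanishes unless $2^{-n}<\|z\|<2^{1-n}$, and its Lipschitz constant is at most $12\ell\,2^{-n}/n$. Hence $r$ is flat.

Let $\delta h$ and $z(\cdot)$ be given by Lemma 4.2. If there were a competing path, we could shorten it so that it stays near $0$. Its image under $z(\cdot)$ would cross the shell $2^{-n}\le\|z\|\le2^{1-n}$ for large $n$, within $\mathcal D\cap(Q+r)^{-1}(0)$. After multiplication by $2^n$, this contradicts Step 3. □

**6. The scalar mathematical programming problem.** Consider

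$$(MP)\qquad\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i=1,\dots,m,\qquad G(x)=0,$$

with real-valued $f$ and $g_i$. Its critical cone consists of all $z\in N$ with $f'(0)z\le0$ and $g_i'(0)z\le0$ for the active indices.

Assumption 3 holds exactly when this cone has nonempty interior in $N$. Indeed, we may collect in $k_2$ the functions whose derivative vanishes on $N$ and take for $d$ an interior point of the cone. Conversely, the vector $d$ of Assumption 3 is such an interior point. Thus Theorems 4.3 and 5.1 do not cover problems in which the linearized inequalities, together with the objective, enforce an additional equation on $N$. Corollaries 3.5 and 3.6 are not subject to this restriction.

For $m=0$ the critical cone is $N$ or a half-space of $N$, so the assumption is void. Theorem 4.3 then takes the following form.

COROLLARY 6.1. *Let $m=0$, let $X,V$ be separable Hilbert spaces, let Assumption 1 hold and let $G'(0)$ have closed range. Suppose that no descent direction is exceptional. Then a flat $C^1$ perturbation making $0$ a strict local minimizer exists if and only if every regular zero $z$ of $Q$ satisfies*

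$$f'(0)z=0\tag{6.1}$$

*and, for each $v\in V$ with $f'(0)+G'(0)^*v=0$,*

$$f''(0)(z,z)+\langle v,G''(0)(z,z)\rangle\ge0.\tag{6.2}$$

*Proof.* If $f'(0)\neq0$ on $N$, there is no such $v$, and $\mathcal D=\{z\in N:f'(0)z<0\}$. The set of regular zeros is symmetric, so statement 3 of Theorem 4.3 is (6.1).

If $f'(0)=0$ on $N$, then (6.1) is trivial and such vectors $v$ exist. On the zeros of $Q$, the left-hand side of (6.2) equals $2q(z)$. So statement 3 is (6.2). □

We compare this with the earlier converse results. Suppose $\dim V_1<\infty$ and every form $\langle\lambda,Q\rangle$ with $\lambda\neq0$ has infinite rank. Then no zero of $Q$ is exceptional, because $\operatorname{Ker}Q'(z)$ has finite codimension. This is a situation of the kind treated by 2-normality [3]. Definition 3.1, however, restricts only the multipliers attached to individual descent directions, and it imposes nothing at directions of infinite corank. For some classes of constraints it imposes nothing at all.

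EXAMPLE 6.1. Let $X=H^1(0,1;\mathbb R^n)$, $V=H^1(0,1;\mathbb R^l)$ and $G(x)(\omega)=\varphi(x(\omega))$, where $\varphi$ is smooth and $\varphi(0)=0$. The operator $G'(0)$ is multiplication by a constant matrix and has closed range. Each $Q'(z)$ is multiplication by a matrix function $D$ of class $H^1$.

If $D(\omega)$ is surjective for all $\omega\in[0,1]$, then $D^T(DD^T)^{-1}$ provides a right inverse of $Q'(z)$. If some $D(\omega_0)$ is not surjective, approximate $D$ in $H^1$ by functions equal to $D(\omega_0)$ near $\omega_0$. The corresponding operators have infinite corank, and so does their limit $Q'(z)$.

Hence there are no exceptional zeros. For these constraints, (N) is best possible for every $\varphi$ and every scalar objective satisfying Assumption 1.

The perturbations in [3] and [12] take their values in a fixed line. The last example shows that for infinite corank not even a finite-dimensional range suffices. It also shows that exceptional directions must be excluded in Theorem 4.3.

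EXAMPLE 6.2. Let $H$ be a separable Hilbert space with $\dim H\ge3$, and consider

$$\min_{(s,u)\in\mathbb R\times H}\ s^2-\|u\|^2\quad\text{s.t.}\quad su=0.$$

For $x_n=(s_n,u_n)$, condition (2.1) forces $s_n=o(\|x_n\|)$. The functionals $y^*=(0,\lambda_n)$ with unit vectors $\lambda_n\perp u_n$ then give (2.2). So (N) holds. The descent directions are the points $(0,u)$ with $u\ne0$, and $\operatorname{Im}Q'(0,u)=\mathbb Ru$.

Let $\delta h$ be a flat perturbation for which $\delta G$ takes its values in a subspace $H_0$ of finite odd dimension at least 3. For small $t$, the perturbed objective is negative on

$$\{(s,u):\ |s|\le t/2,\ u\in H_0,\ \|u\|=t\}.$$

At $s=\pm t/2$, the mapping $u\mapsto(G+\delta G)(s,u)$ into $H_0\setminus\{0\}$ has degree $\pm1$. Hence $G+\delta G$ has a zero in this set, and $0$ is not a local minimizer.

For $H=\mathbb R^3$ this applies to every flat perturbation, and all descent directions are exceptional. Better feasible points then always exist, although by Theorem 5.1 they need not be reachable along a path. For $\dim H=\infty$ all descent directions have infinite corank. Theorem 4.3 then provides a flat perturbation which makes $0$ a strict local minimizer, and the range of any such perturbation spans an infinite-dimensional space.
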